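# COMPACT BOOLEAN FUNCTIONS – NUMBER, TYPICAL SHAPE AND RECOGNITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Boolean function is compact when few vertices of the $n$-cube have a neighbour with the opposite value. We count the functions with at most $\gamma2^n$ such vertices, to the second term of the logarithm. We then prescribe the sizes of the two classes, each with density exceeding $\gamma/2$ by a fixed amount. Apart from $o(2^n)$ vertices, almost every such function equals 1 on a Hamming ball and 0 on an opposite ball, and its boundary fills the band between them. Combined with a known theorem on the binary perceptron, this determines the cost of recognition. For a uniformly chosen balanced function with $\gamma\to0$, vanishing error becomes possible at a sharp threshold of $\lambda_*n$ uniform random examples, where $\lambda_*\approx1.25$.

## 1. Introduction

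A learning set can be extended to new objects only under some hypothesis about the classes. The compactness hypothesis says that a small change of an object seldom changes its class. Aslanyan and Ryazanov [1] formalize it for binary attributes as follows. Let $Q_n=\{0,1\}^n$, with Hamming distance $\rho$, and put $N=2^n$. The boundary $\Gamma(f)$ of a Boolean function $f$ consists of the vertices having a neighbour with the opposite value. Compactness means $|\Gamma(f)|=o(N)$.

Their example is the class $K(n)$ of functions equal to 1 on a ball, equal to 0 on a ball with the opposite centre, and arbitrary between the two. They use it to bound the number of compact functions from below. They also show that logic separation approximately recovers its members from $n2^{n-o(\sqrt n)}$ random examples. We ask how representative this example is, since the hypothesis itself mentions neither centres nor balls. We shall see that, up to $o(N)$ vertices, it describes almost all compact functions with two substantial classes of prescribed sizes.

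Let $\mathcal C(n,\gamma)$ be the set of functions with $|\Gamma(f)|\le\gamma N$, and let $\mathcal C(n,\gamma,\theta)$ consist of those among them with exactly $\theta N$ ones. Put
$$\alpha_1=\theta-\gamma/2,\qquad \alpha_0=1-\theta-\gamma/2 .$$
Fix $\kappa>0$. The parameters $\gamma,\theta$, which may depend on $n$, are called *admissible* if $\alpha_0,\alpha_1\ge\kappa$ and $\mathcal C(n,\gamma,\theta)$ is nonempty. For large $n$ the last condition follows from the first whenever $\theta N$ is an integer and $\gamma\ge2/\sqrt n$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
$$U=\varphi\circ\Phi^{-1},\qquad U(0)=U(1)=0,\qquad \varepsilon_n=\frac{(\ln n)^{3/2}}{n}.$$
For admissible parameters we prove
$$\log_2|\mathcal C(n,\gamma,\theta)|=N\Big(\gamma-\frac{2U(\alpha_0)+2U(\alpha_1)}{\sqrt n}+O(\varepsilon_n)\Big).$$
This is Proposition 4. Our main result, Proposition 5, states that for almost all these functions the *interiors* $I_\sigma(f)=f^{-1}(\sigma)\setminus\Gamma(f)$, $\sigma=0,1$, are close to opposite balls. Propositions 6 and 7 give the consequences for recognition of a uniformly chosen member of the class.

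Balls minimize the vertex boundary by Harper's theorem [2], and stability versions are given in [3, 4]. For sets of the size of a ball, the theorem of Keevash and Long [3] requires a boundary within a factor $1+c/n$ of the minimum. Our functions may have about $\sqrt n$ times the minimal boundary, so their shape has to come from counting, as in the Wulff construction of statistical physics [5].

The closest published enumeration known to us is that of Park [6]. It gives $(1-\Theta(d^{-1/2}))2^{d-1}$ for the binary logarithm of the number of balanced independent sets in $Q_d$. Like that work, we use approximating pairs in the manner of Sapozhenko [7]. To identify a shape, however, we need the exact constant in the term of relative order $d^{-1/2}$.

We obtain it from an isoperimetric estimate that tolerates exceptional edges. Following $U$ along a martingale comes from Bobkov [8] and Eldan [9]. The square root of the degree comes from Talagrand [10], and charging an edge to either endpoint from Khot, Minzer and Safra [11]. Inequalities mixing vertices and edges were studied by Kahn and Park [12].

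Below, $n$ is large. The letter $C$ and the implied constants are absolute, except that they may depend on $\kappa$ wherever $\kappa$ is involved.

## 2. Structuring by Interior Vertices

The function $U$ is concave and symmetric about $1/2$. It satisfies $U''=-1/U$, and $U(\nu)\asymp\nu\sqrt{\ln(1/\nu)}$ for $\nu\le1/2$. Concavity makes it subadditive and gives
$$U(\mu\pm u)\ge(1-u/\nu)\,U(\mu)\qquad\text{for } 0\le u\le\nu=\min(\mu,1-\mu), \tag{1}$$
$$|U(p)-U(q)|\le U(|p-q|)\le C\sqrt{\ln n}\,\big(|p-q|+n^{-1/2}\big). \tag{2}$$

Consider a Boolean function $g$ on $Q_m$, $m\ge1$, with mean $\mu$, and put $\nu=\min(\mu,1-\mu)$. Fixing the $i$-th variable gives the means $\mu\pm a_i$, where $a_i=|\mathbf E\,g(x)(-1)^{x_i}|\le\nu$. The level-1 inequality [13, Section 5.4] states that
$$\sum a_i^2\le C\nu^2\ln(1/\nu)\le CU(\mu)^2. \tag{3}$$

Tusnády's lemma [14] couples a sum $Y_m$ of $m$ independent uniform signs with a standard normal variable $Z$ so that $|Y_m-\sqrt m Z|\le2+Z^2/4$. After reflecting coordinates, $\sum a_i$ is the integral of $Y_m$ over an event of probability $\nu$. Over such an event the integral of $Z$ is at most $U(\nu)$, and that of $Z^2$ is at most $C\nu\ln(1/\nu)$. Hence
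$$\sum a_i\le\sqrt m\,U(\mu)+C\nu\ln(1/\nu). \tag{4}$$

Let $w$ be the mean of $g$ on the odd vertices minus its mean on the even vertices. Call an edge *bad* if $g=1$ at its even end and $g=0$ at its odd end. Charge every bad edge to one of its ends, in any way. Let $h(x)$ be the number of edges charged to $x$, and put $b=\mathbf E\sqrt h$.

Let $e_i$ be the fraction of bad edges among the edges of direction $i$. In this direction $g$ changes value on a fraction $w+2e_i$ of the edges. This observation and the Cauchy–Schwarz inequality, applied at each vertex, give
$$0\le a_i\le \frac w2+e_i,\qquad \sum v_ie_i\le2b\,\|v\|_2\quad\text{for all } v\in\mathbb R^m. \tag{5}$$
In particular $\sum e_i\le2b\sqrt m$, so $\bar w=w+4b/\sqrt m$ is nonnegative.

Now fix a random variable at a random value, and let $\Delta$ be the expected decrease of $U$ evaluated at the mean. If $\nu=0$, then $\Delta=0$. Otherwise, by (1) and $U''=-1/U$, we have for $0\le a\le\nu$
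$$U(\mu)-\frac{U(\mu+a)+U(\mu-a)}2\le\frac1{U(\mu)}\int_0^a\frac{\nu(a-u)}{\nu-u}\,du\le\frac{a^2(1+a/\nu)}{2U(\mu)} .$$
The last step holds because the integrand is at most $a-u+ua/\nu$. Therefore
$$\Delta\le\frac1{2mU(\mu)}\sum a_i^2(1+a_i/\nu).$$

Let $d\ge\max(m,3)$. If $\nu<1/d$, then (3) gives $\Delta\le C\sqrt{\ln d}/(dm)$. If $\nu\ge1/d$, replace one factor $a_i$ in each term by $\bar w/2+e_i$. By (3)–(5),
$$\sum a_i(1+a_i/\nu)\le U(\mu)\big(\sqrt m+C\sqrt{\ln d}\big),\qquad \sum e_ia_i(1+a_i/\nu)\le CbU(\mu).$$
So in all cases
$$\Delta\le\omega_m\bar w+\frac{Cb}m+\frac{C\sqrt{\ln d}}{dm},\qquad\text{where } \omega_m=\frac{\sqrt m+C\sqrt{\ln d}}{4m}. \tag{6}$$

Start with a function on $Q_d$ having parameters $\mu,w,b$. Fix its variables one by one, in random order and at random values. The subcubes inherit the parities and the charges. Let $w_m,b_m$ be the parameters when $m\ge1$ variables remain. Then $\mathbf Ew_m=w$. Each direction survives with probability $m/d$, so Jensen's inequality gives $\mathbf Eb_m\le b\sqrt{m/d}$.

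At the end the mean is 0 or 1, where $U$ vanishes. Summing the expectations of (6), we get
$$U(\mu)\le\Omega\,\big(w+4b/\sqrt d\big)+Cb+C\varepsilon_d,\qquad \Omega=\sum_{m=1}^d\omega_m .$$
Here $\Omega\ge\sqrt d/4$ and $\Omega=\sqrt d/2+O((\ln d)^{3/2})$. Division by $\Omega$ proves the following.

**Proposition 1.** *There are absolute constants $C_0,C$ such that, for every Boolean function on $Q_d$, $d\ge3$, and every charging of its bad edges,*
$$w+\frac{C_0b}{\sqrt d}\ge\frac{2U(\mu)}{\sqrt d}-C\varepsilon_d .$$

Next we examine the case of near equality. Write $U$ for $U(\mu)$ and suppose that
$$\kappa\le\mu\le1-\kappa,\qquad b\le\xi,\qquad w\le\frac{2U+\xi}{\sqrt d},\qquad \xi\ge\sqrt d\,\varepsilon_d . \tag{7}$$
We want to approximate $g$ by a ball with error $O(\xi^{1/6})$, so we may assume that $\xi$ is small.

Fix a random set $J$ of $\beta d=\lceil\xi^{2/3}d\rceil$ variables at random values, and let $M$ be the resulting mean. Applying Proposition 1 in the subcube and averaging, we get
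$$\mathbf EU(M)\le\sqrt{1-\beta}\,U+C\xi\le(1-\beta/2)U+C\xi. \tag{8}$$

Write $M-\mu=L+R$, where $L$ is the part of degree one in the Fourier expansion, and put $W=\sum a_i^2\le1$. The two parts are orthogonal and have mean zero, with $\mathbf EL^2=\beta W$ and $\mathbf ER^2\le\beta^2$. By (5) and (7), $\max a_i\le C\xi$. Thus
$$\mathbf EL^4\le3\,\mathbf E\Big(\sum_{i\in J}a_i^2\Big)^2\le3\big(\beta^2+\beta\max a_i^2\big)\le C\beta^2 .$$
Since $|M-\mu|\le1$, we have $|M-\mu|^3\le8|L|^3+4R^2$, and so $\mathbf E|M-\mu|^3\le C\beta^{3/2}$.

As $\mu$ is bounded away from 0 and 1, the Taylor estimate
$$U(\mu+y)\ge U+U'(\mu)y-\frac{y^2}{2U}-C|y|^3$$
holds whenever $\mu+y\in[0,1]$. It gives $\mathbf EU(M)\ge U-\beta W/(2U)-C\beta^{3/2}$. Comparison with (8) yields $W\ge U^2-C\xi^{1/3}$.

On the other hand, (5) and (7) give $W\le(U+\xi/2)d^{-1/2}\sum a_i+2\xi$. Hence
$$d^{-1/2}\sum a_i\ge U-C\xi^{1/3}.$$
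For a suitable vertex $c$, the left side equals $\mathbf E\,gT$, where $T(x)=(d-2\rho(x,c))/\sqrt d$.

Put $u=\Phi^{-1}(1-\mu)$ and let $B$ be the ball $\{T\ge u\}$. We have $\mathbf E(Z-u)_+=U-u\mu$. By the coupling above, $\mathbf E(T-u)_+$ differs from this by $O(d^{-1/2})$. Consequently
$$\mathbf E\,|g-1_B|\,|T-u|=\mathbf E(T-u)_+-\mathbf E\,gT+u\mu\le C\xi^{1/3}.$$
The vertices with $|T-u|\le\xi^{1/6}$ have density $O(\xi^{1/6})$. Markov's inequality handles the remaining ones, and we arrive at the next statement.

**Proposition 2.** *Under conditions (7), $g$ differs from the indicator of a Hamming ball on a fraction $O(\xi^{1/6})$ of the vertices.*

We return to $Q_n$ and set $d=n+1$. Each $x\in Q_n$ extends by one coordinate to an even vertex $x^{e}$ and to an odd vertex $x^{o}$ of $Q_d$. The vertices $x^e$ and $y^o$ are adjacent exactly when $\rho(x,y)\le1$. With a pair of sets $S,F\subseteq Q_n$ we associate the indicator of $S^e\cup F^o$. Its parameters are
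$$\mu=\frac{|S|+|F|}{2N},\qquad w=\frac{|F|-|S|}N .$$
Its bad edges correspond to the pairs $x\in S$, $y\notin F$ with $\rho(x,y)\le1$.

Fix $0<\eta<1$ with $C_0\sqrt\eta\le1/5$. Call $(S,F)$ a *frame* if every vertex of $Q_d$ meets at most $\eta d$ bad edges. In each frame choose a maximal matching of bad edges, and denote its size by $tN$. Its $2tN$ ends meet all bad edges. Charging the edges to these ends gives $b\le t\sqrt{\eta d}$. By Proposition 1, for a suitable absolute constant $C_1$,
$$\delta:=w+\frac t5-\frac{2U(\mu)}{\sqrt n}+C_1\varepsilon_n\ge0. \tag{9}$$

Given $f$ and $\sigma\in\{0,1\}$, we construct a frame as follows. Here $B(x)$ is the ball of radius 1 around $x$.

1. Start with $F=\emptyset$. While some $x\in I_\sigma(f)$ has $|B(x)\setminus F|>\eta d$, add $B(x)$ to $F$.
2. Put $S=\{x:|B(x)\setminus F|\le\eta d\}$. While some $y$ with $f(y)\ne\sigma$ has $|B(y)\cap S|>\eta d$, delete $B(y)$ from $S$.
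3. Add to $F$ all vertices $y$ with $|B(y)\cap S|>\eta d$.

The set $S$ contains $I_\sigma(f)$ when it is defined, and no vertex of $I_\sigma(f)$ is deleted from it. All vertices added to $F$ have value $\sigma$. Steps 2 and 3 ensure the degree condition on the even and odd sides, respectively.

Each of the two loops runs at most $N/(\eta d)$ times. The result is determined by the two sets of vertices chosen in the loops. Counting such sets, we obtain:

**Proposition 3.** *There is a family of $2^{O(N\ln n/n)}$ frames such that, for every $f$ and $\sigma$, one of them satisfies $I_\sigma(f)\subseteq S$ and $F\subseteq f^{-1}(\sigma)$.*

## 3. Number and Shape of Compact Classes

Take two frames $P=(S_0,F_0;S_1,F_1)$ from this family, with parameters $\mu_\sigma,w_\sigma,t_\sigma,\delta_\sigma$. Say that $f$ *fits* $P$ if the inclusions of Proposition 3 hold for both values of $\sigma$. For admissible $\gamma,\theta$, let $V_P$ be the number of functions in $\mathcal C(n,\gamma,\theta)$ that fit $P$.

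Assume $V_P>0$. Then $F_0\cap F_1=\emptyset$. Put
$$r=\frac{|S_0|+|S_1|}N-(1-\gamma)\ge0,\qquad z=\theta-\frac12-\frac{|F_1|-|F_0|}{2N}.$$
The vertices outside $F_0\cup F_1$ will be called *free*. There are $(\gamma-r-w_0-w_1)N$ of them. Give them independent uniform values, and set $f=\sigma$ on $F_\sigma$.

The prescribed number of ones requires a deviation of $zN$ from the expectation. Hoeffding's inequality gives
$$N^{-1}\log_2V_P\le\gamma-w_0-w_1-r-2z^2. \tag{10}$$

For a second estimate, let $X$ count the edges $(x^e,y^o)$ of the matching of $(S_\sigma,F_\sigma)$ with $f(y)\ne\sigma$, summed over both values of $\sigma$. Each such edge excludes its own vertex $x\in S_\sigma$ from $I_\sigma(f)$. So the functions counted by $V_P$ satisfy $X\le rN$.

The expectation of $2^{-X}$ is a product over the vertices $y$. A vertex whose odd extension is used by one matching contributes at most $3/4$. A vertex used in this way by both contributes $1/2\le(3/4)^2$. Thus
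$$\Pr(X\le rN)\le2^{rN}(3/4)^{(t_0+t_1)N}.$$
Since $\log_2(4/3)>2/5$, it follows that
$$N^{-1}\log_2V_P\le\gamma-w_0-w_1-\tfrac25(t_0+t_1). \tag{11}$$

Add (10) and (11) with weights $1/4$ and $3/4$, and substitute (9). The result is
$$N^{-1}\log_2V_P\le\gamma-\frac{2U(\mu_0)+2U(\mu_1)}{\sqrt n}-D+C\varepsilon_n, \tag{12}$$
where
$$D=\delta_0+\delta_1+\frac{t_0+t_1}{10}+\frac r4+\frac{z^2}2$$
is a sum of nonnegative terms.

It remains to compare $\mu_\sigma$ with $\alpha_\sigma$. By (9), $|w_\sigma|\le C(D+n^{-1/2})$. The definitions give
$$\mu_0+\mu_1=1-\gamma+r+\frac{w_0+w_1}2,\qquad \mu_1-\mu_0=2\theta-1-2z-\frac{w_1-w_0}2 . \tag{13}$$
Since also $|\mu_\sigma-\alpha_\sigma|\le1$, we obtain
$$|\mu_\sigma-\alpha_\sigma|\le C\big(\sqrt D+n^{-1/2}\big). \tag{14}$$
By (1), $U(\mu_\sigma)\ge U(\alpha_\sigma)-C|\mu_\sigma-\alpha_\sigma|$. Put
$$p_\sigma=\frac{2U(\alpha_\sigma)}{\sqrt n},\qquad G=\gamma-p_0-p_1 .$$
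Using $C\sqrt{D/n}\le D/2+O(1/n)$, we conclude from (12) that
$$N^{-1}\log_2V_P\le G-D/2+C\varepsilon_n . \tag{15}$$

For the class $\mathcal C(n,\gamma)$, the same argument gives (12) with the term $z^2$ omitted. Subadditivity gives $U(\mu_0)+U(\mu_1)\ge U(\min(1,\mu_0+\mu_1))$. By (2) and the first identity in (13), this is at least
$$U(\gamma)-C\sqrt{\ln n}\,\big(D+n^{-1/2}\big).$$
So for large $n$ the right side of (12) is at most $\gamma-2U(\gamma)/\sqrt n+C\varepsilon_n$. In both cases, summing over $P$ adds only $O(N\ln n/n)$ to the logarithm.

For the lower bounds we interpolate between balls. Let $k=\lceil\log_2n\rceil$, and read the first $k$ coordinates of $x$ as a binary number $\pi(x)$. For integers $j$ and $0\le s\le2^k$, consider
$$A=\{x:\ |x|\le j+1_{\pi(x)\ge s}\}.$$
These sets form a chain from $\emptyset$ to $Q_n$, and consecutive members differ by at most $N/n$ vertices. Let $A^\pm$ be obtained by replacing $j$ with $j\pm1$. Since $\pi$ is monotone, all neighbours of $A^-$ lie in $A$, and all neighbours of $A$ lie in $A^+$.

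Given the first $k$ coordinates, each of $A\setminus A^-$ and $A^+\setminus A$ is one layer of the remaining cube, at level $j+O(k)$. Put $u=(2j-n)/\sqrt n$. By the local limit theorem both sets have density $2\varphi(u)/\sqrt n+O(k/n)$. The density of $A$ is $\Phi(u)+O(n^{-1/2})$. In view of (2),
$$\frac{|A\triangle A^\pm|}{N}=\frac{2U(|A|/N)}{\sqrt n}+O\Big(\frac{\ln n}n\Big). \tag{16}$$

Suppose $G\ge3\varepsilon_n$. Choose $A\subseteq A'$ in the chain, with densities within $1/n$ of $\alpha_1+p_1+\varepsilon_n$ and $1-\alpha_0-p_0-\varepsilon_n$, respectively. Set $f=1$ on $A$ and $f=0$ outside $A'$. By (16) and (2), every completion has $|I_\sigma(f)|\ge\alpha_\sigma N$, and hence $|\Gamma(f)|\le\gamma N$.

The band $A'\setminus A$ has density $G-2\varepsilon_n+O(1/n)\ge G/4$. The required number of ones in it differs from half its size by $yN$, where
$$y=\frac{p_0-p_1}2+O(1/n)=O\big(G/\sqrt n+1/n\big).$$
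Here we used $U(\alpha_0)=U(\alpha_1+\gamma)$ and $\gamma\le G+2/\sqrt n$. In particular $y=o(G)$. The binary logarithm of the number of suitable completions is therefore at least
$$N\big(G-2\varepsilon_n-O(1/n+y^2/G)\big)\ge N(G-3\varepsilon_n).$$
This also proves the claim about nonemptiness made in the Introduction, because $p_0+p_1\le\sqrt{8/(\pi n)}$. If $G<3\varepsilon_n$, the same lower bound holds simply because the class is nonempty.

For $\mathcal C(n,\gamma)$, take a single set $A$ with density within $1/n$ of $1-\gamma+2U(\gamma)/\sqrt n+\varepsilon_n$, or the whole cube if this number exceeds 1. Set $f=1$ on $A$ and leave the other values arbitrary. All these functions belong to the class. The upper and lower bounds now agree.

**Proposition 4.** *Uniformly for $0\le\gamma\le1$,*
$$\log_2|\mathcal C(n,\gamma)|=2^n\Big(\gamma-\frac{2U(\gamma)}{\sqrt n}+O(\varepsilon_n)\Big).$$
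*Uniformly for admissible $\gamma,\theta$,*
$$\log_2|\mathcal C(n,\gamma,\theta)|=2^n\Big(\gamma-\frac{2U(\alpha_0)+2U(\alpha_1)}{\sqrt n}+O(\varepsilon_n)\Big).$$

The term $D$ in (15) also determines the shape. Call $P$ *good* if $D\le C_2\varepsilon_n$, where $C_2$ is a large constant. By (15) and Propositions 3 and 4, the functions fitting some $P$ that is not good form a fraction at most $2^{-\varepsilon_nN}$ of $\mathcal C(n,\gamma,\theta)$.

For a good $P$, the quantities $t_\sigma,\delta_\sigma,r$ are $O(\varepsilon_n)$, and (14) gives $\mu_\sigma=\alpha_\sigma+O(\sqrt{\varepsilon_n})$. Each of its frames thus satisfies (7), with $\kappa/2$ in place of $\kappa$ and $\xi=C\sqrt n\,\varepsilon_n$. Note that $\xi^{1/6}=O(n^{-1/13})$.

Apply Proposition 2 and keep only the even vertices. The even part of a ball in $Q_{n+1}$ corresponds to a subset of $Q_n$ lying between two concentric balls whose radii differ by 1. So $S_\sigma$ is within $O(n^{-1/13}N)$ vertices of a ball $B_\sigma\subseteq Q_n$. The same holds for $I_\sigma(f)$, since $|S_\sigma\setminus I_\sigma(f)|\le rN$.

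The interiors are disjoint, so $|B_0\cap B_1|=o(N)$. Write $B_\sigma=\{T_\sigma\ge u_\sigma\}$, where $T_\sigma(x)=(n-2\rho(x,c_\sigma))/\sqrt n$ and the numbers $u_\sigma$ are bounded. Suppose that along a subsequence the correlation of $T_0$ and $T_1$ had a limit greater than $-1$. The two-dimensional central limit theorem would then bound the density of $B_0\cap B_1$ away from zero. Hence $\mathbf E(T_0+T_1)^2\to0$, and replacing $T_0$ by $-T_1$ changes $B_0$ in $o(N)$ vertices. This proves our main result.

**Proposition 5.** *Let $\gamma,\theta$ be admissible. For all but a fraction $2^{-\varepsilon_n2^n}$ of the functions $f\in\mathcal C(n,\gamma,\theta)$, there are Hamming balls $B_0,B_1$ of densities $\alpha_\sigma+O(n^{-1/13})$ such that*
$$|I_\sigma(f)\,\triangle\,B_\sigma|=O(n^{-1/13}2^n),\qquad\sigma=0,1 .$$
*With $o(2^n)$ on the right side, the balls can be chosen to have opposite centres.*

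## 4. Recognition on Compact Classes

Let $f$ be uniformly distributed in $\mathcal C(n,\gamma,\theta)$, with admissible parameters. A learning set consists of $l$ independent uniform vertices together with their values. Denote by $E(l)$ the least probability of error at a new uniform vertex, over all recognition rules. We measure entropy in bits and write $H_2$ for the binary entropy function.

Since $I_1(f)\subseteq f^{-1}(1)$, the ball $B_1$ of Proposition 5 has error $\theta-\alpha_1+o(1)=\gamma/2+o(1)$. There are at most $(n+1)2^n$ balls. By Hoeffding's inequality and the union bound, the ball with the fewest errors on the learning set has expected error at most
$$\gamma/2+O\big(\sqrt{n/l}\big)+o(1).$$

For the converse, let $l=o(N)$, and reveal to the rule also a pair of frames $P$ that $f$ fits. The values of the examples and the choice of $P$ carry $o(N)$ bits. By Proposition 4, the remaining entropy of $f$ is at least $\gamma N-o(N)$.

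Only the free vertices are undetermined. Their expected number is $\gamma N+o(N)$, because $P$ is good with probability $1-o(1)$. Let $q_x$ be the conditional probability that $f(x)=1$. Subadditivity of entropy gives
$$\mathbf E\sum_{x\text{ free}}\big(1-H_2(q_x)\big)=o(N).$$
Since $1-H_2(q)\ge2(q-\frac12)^2$, the Cauchy–Schwarz inequality gives $\mathbf E\sum_{x\text{ free}}|q_x-\frac12|=o(N)$. Any rule therefore makes at least $\gamma N/2-o(N)$ errors on average.

**Proposition 6.** *For admissible parameters, if $l/n\to\infty$ and $l=o(2^n)$, then $E(l)=\gamma/2+o(1)$. This value is attained by the Hamming ball that best fits the learning set.*

Now let $\theta=1/2$ and $\gamma\to0$. Write $m_c$ for the indicator of the ball of radius $n/2$ with centre $c$. For a random function $g$, put
$$H_l(g)=H\big(g(x_1),\dots,g(x_l)\mid x_1,\dots,x_l\big),$$
where the $x_i$ are independent uniform vertices, independent of $g$.

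With $c$ uniform, $m_c$ is the binary perceptron studied by Györgyi [15]. We use the free entropy theorem of Barbier, Krzakala, Macris, Miolane and Zdeborová [16, Theorem 1], for uniform $\pm1$ weights and inputs and a noiseless threshold output. In this case it states that, for each fixed $\lambda>0$,
$$\frac1nH_{\lfloor\lambda n\rfloor}(m_c)\longrightarrow\mathcal H(\lambda)=\inf_{0\le q\le1}\big(\mathcal A(q)+\lambda\mathcal B(q)\big), \tag{17}$$
where
$$\mathcal A(q)=\frac1{\ln2}\sup_{s\ge0}\Big(\frac{s(1+q)}2-\mathbf E\ln\cosh(s+\sqrt s\,Z)\Big),\qquad \mathcal B(q)=\mathbf EH_2\Big(\Phi\Big(Z\sqrt{\tfrac q{1-q}}\Big)\Big),$$
and $\mathcal A(1)=1$, $\mathcal B(1)=0$. Define
$$\lambda_*=\sup_{0\le q<1}\frac{1-\mathcal A(q)}{\mathcal B(q)}. \tag{18}$$
Then $\mathcal H(\lambda)<1$ for $\lambda<\lambda_*$, and $\mathcal H(\lambda)=1$ for $\lambda\ge\lambda_*$.

The constant $\lambda_*$ is finite. Indeed, $\ln(1+v)\le\sqrt v$ gives $(1-\mathcal A(q))\ln2\le s(1-q)/2+e^{-s/2}$ for every $s\ge0$. For $s=(1-q)^{-1/2}$ this is $O(\sqrt{1-q})$, while $\mathcal B(q)\ge\sqrt{1-q}/C$. Numerically $\lambda_*\approx1.25$ [15, 16]; the proof does not use this value.

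Given $f$, choose $c$ uniformly among the centres for which $m_c$ is closest to $f$. The class is invariant under translations of the cube, so $c$ is uniform. By Proposition 5, $\Pr(f(x)\ne m_c(x))=o(1)$. Each sequence of $l$ values is determined by the other one and the list of disagreements. Hence
$$|H_l(f)-H_l(m_c)|\le l\,H_2(o(1)),$$
and (17) holds for $f$ as well.

The increment $\Delta_l=H_{l+1}(f)-H_l(f)$ is the conditional entropy of the value at a new vertex, so it does not increase with $l$. The inequality $2\min(q,1-q)\le H_2(q)$ and the concavity of $H_2$ give
$$2E(l)\le\Delta_l\le H_2(E(l)).$$
Put $l=\lfloor\lambda n\rfloor$ and $l_*=\lfloor\lambda_*n\rfloor$. If $\lambda>\lambda_*$, then
$$\Delta_l\le\frac{H_l(f)-H_{l_*}(f)}{l-l_*}\longrightarrow0 .$$
If $\lambda<\lambda_*$, then
$$\Delta_l\ge\frac{H_{l_*}(f)-H_l(f)}{l_*-l}\longrightarrow\frac{1-\mathcal H(\lambda)}{\lambda_*-\lambda}>0 .$$
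These two estimates locate the threshold.

**Proposition 7.** *Let $\gamma\to0$, let $\mathcal C(n,\gamma,1/2)$ be nonempty, and let $f$ be uniform in this class. For fixed $\lambda>\lambda_*$, the optimal error $E(\lfloor\lambda n\rfloor)$ tends to zero. For fixed $0<\lambda<\lambda_*$, it stays bounded away from zero.*

## Conclusion

Compactness is a local condition, yet for admissible class sizes it gives almost every function a global metric structure. Propositions 4 and 5 count these functions and show that the two-ball model of [1] is typical up to $o(2^n)$ vertices. Propositions 6 and 7 give the attainable error and, for balanced classes with vanishing boundary, the asymptotically exact size of the learning set.

The recognition results concern a uniformly chosen function, and no efficient algorithm at the threshold $\lambda_*$ is asserted. We also do not prove exact membership in $K(n)$. Logic separation is sensitive to individual exceptional examples, so its performance on almost all compact functions is not settled here.
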